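# Optimal Error Exponents of ML-assisted Randomization Tests in A/B Experiments

Claude

*Autonomous unpublished manuscript*

**Abstract.** A randomization test keeps its level whatever prediction model it uses, so the choice of model is a question of power. Guo, Lee and Toulis (2025) test for a treatment effect by comparing $k$-fold cross-validation errors. They bound the type II error by $O(k\exp\{-Cn\Delta^2/(kM^4)\})$, where $\Delta$ is the predictive value of the treatment and $M$ bounds the outcomes. Under their assumptions, we raise the exponent to order $n\Delta^2/\{M^2(\Delta+a)\}$, where $a$ is the approximation error of the model, and we show that this order is optimal. For convex model classes we also find the sharp constant. Consider a balanced experiment with $N(0,\sigma^2)$ noise, a well-specified class, and conditional effect $|h|\le2\sigma$. When the numbers of folds and randomizations diverge, with $k=o(n)$, the type II error is $\{\mathbb E e^{-h^2(X)/8\sigma^2}\}^{n+o(n)}$. No valid test has a better exponent, even one that knows the alternative.

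## 1 Introduction

A new feature in an online experiment may help some customers and hurt others, leaving the average outcome unchanged. Guo, Lee and Toulis (2025), henceforth GLT, detect such effects by asking whether the treatment helps a machine learning (ML) model predict the outcome. They calibrate the gain in cross-validation (CV) error by redrawing the treatments, which makes the test valid in finite samples.

Their main result, Theorem 2 of their paper, concerns power. With $n$ units, a fixed number $k$ of folds, and outcomes and predictors bounded by $M$, it states that
$$
\mathbb P(\mathrm{pval}>\alpha)=O\Big(k\exp\Big\{-\frac{Cn\Delta^2}{kM^4}\Big\}\Big).\tag{1}
$$
Here $\Delta$ is the loss in predictive accuracy when the treatment is replaced by an independent copy. For a well-specified model, $\Delta$ is quadratic in the effect size, so the exponent in (1) is quartic. It also deteriorates as folds are added. The bound therefore leaves open whether a black-box statistic gives up much power.

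In this paper, we answer that question without changing the procedure.

1. Under the assumptions of GLT, the exponent is at least $n\Delta^2/\{900M^2(\Delta+a)\}$, where $a$ is the approximation error (Theorem 1). It is free of $k$, and linear in $\Delta$ for a well-specified model. Its order is optimal among all valid tests (Proposition 1).
2. For convex classes and sub-Gaussian noise, we prove a bound whose constant is sharp (Theorems 2 and 3). In the balanced Gaussian setting of the abstract, the test attains the best exponent of any valid test if and only if the numbers of folds and randomizations both diverge (Corollary 1).
3. With $k\ge3$ folds, $R$ randomizations and large Gaussian noise, its efficiency is $\min\{(1-1/k)^2,m/(m+1)\}$, where $m=\lfloor\alpha(R+1)\rfloor$. In this regime more folds help, contrary to what (1) suggests.

We also give conditions under which the test has an exponentially smaller type II error than covariate adjustment by residualization (Proposition 2).

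### 1.1 Related Work

Randomization tests go back to Fisher (1935). Covariate-adjusted versions are studied by Rosenbaum (2002) and Zhao and Ding (2021). Power results for resampling tests mostly concern separation rates (Kim et al., 2022; Dobriban, 2022) or local alternatives (Katsevich and Ramdas, 2022). Recent work on model-assisted randomization tests also derives local power (Wang and Chan, 2026; Zheng and Zhang, 2026). We know of no earlier improvement of (1).

Our criterion, the decay of the type II error at a fixed level and alternative, is that of Hodges and Lehmann (1956). Hoeffding (1965) showed that on finite alphabets a single test can have optimal exponents against all alternatives. Our benchmark comes from Stein's lemma. It is a version, with covariates, of the umlaut information of Girardi et al. (2025), who also discuss the list-decoding exponents analogous to our factor $m/(m+1)$. Our contribution is to show that cross-validated least squares over a general convex class attains the benchmark, and to determine the cost of finitely many folds.

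Several tools are borrowed. Theorem 1 uses localization as in Bartlett et al. (2005). The comparison of CV error with training error, and the instability in Example 1, go back at least to Kearns and Ron (1999). Cornec (2010) gives concentration bounds for the CV error of empirical risk minimizers. Lemma 4 extends to convex classes, as an inequality, a type of identity known for projection estimators (Arlot and Lerasle, 2016). Lemma 5 is in the spirit of the central condition of van Erven et al. (2015), and Lemma 6 follows the approach of Wu (1994).

## 2 Setup and Main Method

Unit $i$ has covariates $X_i\in\mathcal X$, a binary treatment $Z_i$, and observed outcome $Y_i=Y_i(Z_i)$. For a generic unit, write
$$
f^*(x,z)=\mathbb E[Y(z)\mid X=x],\qquad h(x)=f^*(x,1)-f^*(x,0),\qquad \varepsilon=Y-f^*(X,Z).
$$
We test the global null $Y(0)=Y(1)$ against $h\ne0$. A test is *valid* if it rejects with probability at most $\alpha\in(0,1)$ under every null distribution.

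Fix folds $D_1,\dots,D_k$ of size $n/k$, with $k\ge2$, and a class $\mathcal F$ of functions of $(x,z)$. As in GLT's analysis, the $j$th fit minimizes the squared loss over $\mathcal F$ on the units outside $D_j$. We assume that minimizers exist, and ties may be broken by any fixed measurable rule. Let $\mathrm{CV}(Z)$ be the resulting CV error under the assignment vector $Z$. Let $\mathrm{CV}_0$ be the CV error of any model that ignores the treatment.

**Procedure 1 (GLT).**

1. Compute $T=\mathrm{CV}_0-\mathrm{CV}(Z)$.
2. Draw $Z^{(1)},\dots,Z^{(R)}$ independently from the design. Keeping the outcomes fixed, refit to obtain $T^{(r)}=\mathrm{CV}_0-\mathrm{CV}(Z^{(r)})$.
3. With an independent $U\sim\mathrm{Unif}[0,1]$, report
$$
\mathrm{pval}=\frac{\#\{r:T^{(r)}>T\}+U\,(1+\#\{r:T^{(r)}=T\})}{R+1}.
$$

The procedure is valid by Theorem 1 of GLT. We assume $m=\lfloor\alpha(R+1)\rfloor\ge1$, and we write
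$$
\beta_n=\mathbb P(\mathrm{pval}>\alpha),\qquad 
\underline E=\liminf_{n}\frac{-\log\beta_n}{n},\qquad 
\overline E=\limsup_{n}\frac{-\log\beta_n}{n}.
$$
In these limits the distribution and the class are fixed. The numbers $k$ and $R$ may depend on $n$ unless we call them fixed. We use the same notation for other tests. As usual, we assume that suprema can be computed over countable subclasses.

## 3 Power Analysis

We begin with the assumptions, which hold throughout. Let $Z'$ denote an independent copy of $Z$.

**Assumption 1.** The triples $(X_i,Y_i(0),Y_i(1))$ are i.i.d. The treatments are independent of them and i.i.d. Bernoulli$(\pi)$, with $0<\pi<1$.

**Assumption 2.**

1. Every $f\in\mathcal F\cup\{f^*\}$ satisfies $|f|\le M$.
2. With i.i.d. random signs $\chi_i$, the Rademacher complexity
$$\mathcal R_N=\mathbb E\sup_{f\in\mathcal F}\Big|\frac1N\sum_{i\le N}\chi_i\{Y_i-f(X_i,Z_i)\}^2\Big|$$
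tends to zero. So does its analogue $\mathcal R'_N$ with $f(X_i,Z_i')$.

Define the variable importance of GLT and the approximation error by
$$
\Delta=\inf_{f\in\mathcal F}\mathbb E\{Y-f(X,Z')\}^2-\inf_{f\in\mathcal F}\mathbb E\{Y-f(X,Z)\}^2,\qquad a=\inf_{f\in\mathcal F}\mathbb E(f-f^*)^2.
$$
GLT impose a further sign condition, which serves only to ensure $\Delta\ge0$. Their bound is vacuous at $\Delta=0$, so we simply consider $\Delta>0$.

Put $V=\Delta+a$. Let $\mathcal L$ consist of the excess losses $\ell_f=\{Y-f(X,Z)\}^2-\varepsilon^2$ and $\ell'_f=\{Y-f(X,Z')\}^2-\varepsilon^2$, for $f\in\mathcal F$. With $\mathbb E_N$ the average over $N$ units, define the localized complexity
$$
\rho_N=\mathbb E\sup_{\ell\in\mathcal L}\frac{V}{V+\mathbb E\ell}\,|\mathbb E_N\ell-\mathbb E\ell|.
$$
If $|Y|\le M$, symmetrization gives $\rho_N\le2\mathcal R_N+2\mathcal R_N'+2M^2/\sqrt N\to0$. The proofs of the results below are in Appendix A.

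**Theorem 1.** *Suppose that $|Y|\le M$ and $\Delta>0$. Whenever $\rho_{n/k}\le\Delta/100$,*
$$
\beta_n\le\frac2\alpha\exp\Big\{-\frac{n\Delta^2}{900M^2(\Delta+a)}\Big\}.\tag{2}
$$
*In particular, (2) holds for all large $n$ if $k=o(n)$.*

The proof of (1) yields $C=1/2048$. Since $\Delta+a\le4M^2$, the exponent in (2) is larger for every $k\ge2$. If $a\le\Delta$, it is larger by a factor of order $kM^2/\Delta$. The next result, stated on the scale $M=1$, shows that the dependence on both $\Delta$ and $a$ is correct.

**Proposition 1.** *Let $0<\Delta\le1/24$ and $0\le a\le1-\Delta$. There are a distribution and a class with these values, satisfying the assumptions of GLT with $M=1$, for which every sequence of valid tests has $\overline E\le24\Delta^2/(\Delta+a)$.*

Theorem 1 evaluates the complexity at the fold size $n/k$, whereas GLT use $n-n/k$. Some condition on the fold size is necessary.

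**Example 1 (Leave-one-out).** Let $\pi=1/2$, $Y=Z+\varepsilon$ with $\varepsilon$ a random sign, and $\mathcal F=\{z-1,z+1\}$, so that $\Delta=1/2$. Take $k=n$ even. The event $\sum_i\varepsilon_i=0$ has probability of order $n^{-1/2}$. On this event the fit without unit $i$ is $z-\varepsilon_i$, so $\mathrm{CV}(Z)=4$. Conditionally on it, $|\sum_i(Y_i-Z_i')|>2$ with probability tending to one. All randomized fits then coincide, and $\mathrm{CV}(Z')\to5/2$. By Lemma 1(b) below, $\beta_n$ is at least of order $n^{-1/2}$.

### 3.1 Sharp Exponents for Convex Classes

We now allow unbounded outcomes and look for the best constant. Let $\bar f(x)=\pi f(x,1)+(1-\pi)f(x,0)$, viewed as a predictor that ignores $z$. Let $\bar{\mathcal F}=\{\bar f:f\in\mathcal F\}$.

**Assumption 3.**

1. For some $\sigma>0$ and all real $\lambda$, $\mathbb E[e^{\lambda\varepsilon}\mid X,Z]\le e^{\lambda^2\sigma^2/2}$.
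2. The class $\mathcal F$ is convex and contains $\bar{\mathcal F}$.

**Example 2 (One model per arm).** Condition 2 holds if $f(\cdot,0)$ and $f(\cdot,1)$ range freely over a common convex class. That class may be a ball of linear predictors, a Hölder ball, a ball in a kernel space, or the convex hull of a family of trees.

The number of folds and the number of randomizations enter through
$$
\kappa=\min\Big\{\Big(1-\frac1k\Big)^2,\ \frac m{m+1}\Big\}.
$$

**Theorem 2.** *Suppose that Assumption 3 holds and $k=o(n)$. Fix $t\in(0,1)$, and suppose that for all large $n$,*
$$
\frac\kappa{1-\kappa}\ \ge\ H:=\frac t{1-t}\exp\Big\{\frac{324M^2}{(1-t)^2\sigma^2}\Big\}.\tag{3}
$$
*Then*
$$
\underline E\ \ge\ J(t):=\sup_{f\in\mathcal F}\ \inf_{g\in\bar{\mathcal F}}\ -\log\mathbb E\exp\Big\{-\frac{t}{2\sigma^2}\big[(g-f^*)^2-(f-f^*)^2\big]\Big\}.\tag{4}
$$

Condition (3) involves neither the complexity of the class nor $\Delta$. It admits every $t<1$ when $k,R\to\infty$, and every $t<\kappa$ when $M/\sigma$ is small enough.

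The class may be misspecified. Under Assumption 3, Jensen's inequality gives $\Delta=\inf_{g\in\bar{\mathcal F}}\mathbb E(g-f^*)^2-a$. Hoeffding's lemma then gives $J(t)\ge t\Delta/(2\sigma^2)-2M^4/\sigma^4$.

If $f^*\in\mathcal F$, then $\Delta=\pi(1-\pi)\mathbb Eh^2(X)$. Taking $f=f^*$ in (4) gives a bound that does not involve the class:
$$
J(t)\ \ge\ J_*(t):=-\log\mathbb E\max_{y\in\mathbb R}\Big[(1-\pi)e^{-ty^2/2\sigma^2}+\pi e^{-t(h(X)-y)^2/2\sigma^2}\Big].
$$
We compare it with the continuous, strictly increasing function
$$
I(t)=-\log\mathbb E\exp\Big\{-\frac{t\,\pi(1-\pi)h^2(X)}{2\sigma^2}\Big\}.
$$
In this well-specified case, Appendix A.3 shows that for $0<t\le1$,
$$
\Big(1-\frac{\|h\|_\infty^2}{4\sigma^2}\Big)\frac{t\Delta}{2\sigma^2}\le J_*(t)\le I(t)\le\frac{t\Delta}{2\sigma^2},\tag{5}
$$
and that
$$
J_*(t)=I(t)\ \text{ if }\pi=\tfrac12\text{ and }\|h\|_\infty\le2\sigma;\qquad J_*(1)<I(1)\ \text{ otherwise.}\tag{6}
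$$

The following theorem supplies the matching limits on power.

**Theorem 3.** *Suppose that Assumption 3 holds, $f^*\in\mathcal F$, $h\ne0$, and $\varepsilon\sim N(0,\sigma^2)$ is independent of $(X,Z)$.*

*(a) Every sequence of valid tests has $\overline E\le I(1)$.*

*(b) If $R$ is fixed, Procedure 1 has $\overline E\le I(m/(m+1))$.*

*(c) If $k$ is fixed, Procedure 1 has $\overline E\le I(\tau_k)$, where $\tau_k=(1-1/k)^2$ for $k\ge3$ and $\tau_2=2-\sqrt3$. If $\mathcal X$ is finite and $\mathcal F$ consists of all functions bounded by $M$, then $\overline E\le J_*(\tau_k)$.*

**Corollary 1.** *Assume the conditions of Theorem 3.*

*(a) Let $\pi=1/2$, $\|h\|_\infty\le2\sigma$ and $k=o(n)$. Then Procedure 1 satisfies*
$$
\lim_{n\to\infty}\frac1n\log\beta_n=\log\mathbb E\,e^{-h^2(X)/8\sigma^2}\tag{7}
$$
*if and only if $k\to\infty$ and $R\to\infty$. No valid test has a better exponent.*

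*(b) For any $\pi$, any fixed $k\ge3$ and any fixed $R$,*
$$
\Big(1-\frac{325M^2}{(1-\kappa)^2\sigma^2}\Big)\frac{\kappa\Delta}{2\sigma^2}\ \le\ \underline E\ \le\ \overline E\ \le\ \frac{\kappa\Delta}{2\sigma^2}.\tag{8}
$$

*(c) If $\mathcal X$ is finite and $\mathcal F$ consists of all functions bounded by $M$, the exponents $\underline E$ and $\overline E$ for fixed $(k,R)$ both tend to $J_*(1)$ as $k,R\to\infty$.*

In part (a), the competing tests may use full knowledge of the alternative. Learning $f^*$ from a nonparametric class thus costs nothing in the exponent, however slowly $k$ and $R$ grow. By part (c) and (6), the conditions on $\pi$ and $h$ are exactly those under which the exponents of the saturated class approach the optimum.

**Remark 1 (Convexity).** Convexity cannot be dropped. For $\mathcal F=\{\bar f^*,f^*\}$ and Gaussian noise, $\overline E\le I(1/4)$ for all fixed $k$ and $R$. See Appendix A.4.

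**Remark 2 (Bounded outcomes).** If $|Y|\le M$, Condition 1 of Assumption 3 holds with $\sigma=M$. For a well-specified class and $k,R\to\infty$, Theorem 2 and (5) give $\underline E\ge(1-\|h\|_\infty^2/4M^2)\,\Delta/(2M^2)$. The constant $1/2$ is optimal. Take $\pi=1/2$ and $Y=\pm M$ with conditional mean $\theta M(2Z-1)$, so that $\Delta=\theta^2M^2$. Lemma 3 below, with the null $\theta=0$, limits every valid test to $\overline E\le-\frac12\log(1-\theta^2)\sim\theta^2/2$.

### 3.2 Comparison to a Residualized Method

The residualized method (RES) of GLT first fits a function $\hat g(X)$ without the treatments. It then applies Procedure 1 to the residuals $Y_i-\hat g(X_i)$, comparing a common mean with one mean per arm. GLT compare the two tests under a large-deviation assumption whose verification they leave open. Their Proposition 2 bounds the ratio of type II errors from below. To conclude that Procedure 1 is better, one needs a bound from above.

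**Proposition 2.** *Assume the conditions of Theorem 3, fix $k$ and $R$, and let $\hat g$ be any estimator with values in $\bar{\mathcal F}$. Then RES has*
$$\overline E\le\frac{\pi(1-\pi)\{\mathbb Eh(X)\}^2}{2\sigma^2}.$$
*Suppose also that $\pi=1/2$, $\|h\|_\infty\le2\sigma$ and $h(X)$ is not constant. Then, for all sufficiently large fixed $k$ and $R$, the ratio $\beta_n/\beta_n^{\mathrm{RES}}$ tends to zero exponentially fast.*

### 3.3 Sample Size Determination

By Theorem 1, the power is at least $1-\beta$ as soon as $\rho_{n/k}\le\Delta/100$ and
$$
n\ge\frac{900M^2(\Delta+a)}{\Delta^2}\log\frac2{\alpha\beta}.
$$
For a well-specified model, this quantity grows as the inverse square of the effect size. The corresponding quantity from (1) grows as the inverse fourth power.

When the noise is large, (8) identifies $\kappa$ as the efficiency of the test. Five folds allow an efficiency of $0.64$, and ten folds allow $0.81$. With ten folds and $\alpha=0.05$, the choice $R=99$ already attains $0.81$.

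## 4 Conclusion

We determined the optimal order of the type II error exponent of the ML-assisted randomization test under the original assumptions. For convex classes and Gaussian noise, we found its exact value in two regimes: many folds and randomizations, and large noise. Our constants are crude, and (3) is very demanding unless $M/\sigma$ is small. The exact exponent at fixed $k$, $R$ and $\sigma$ remains open. So do the extensions to classes that grow with $n$ and to learners that do not minimize the empirical loss.

## References

Arlot, S. and Lerasle, M. (2016). Choice of V for V-fold cross-validation in least-squares density estimation. *J. Mach. Learn. Res.* 17.

Bartlett, P., Bousquet, O. and Mendelson, S. (2005). Local Rademacher complexities. *Ann. Statist.* 33.

Bousquet, O. (2002). A Bennett concentration inequality and its application to suprema of empirical processes. *C. R. Acad. Sci. Paris, Ser. I* 334, 495–500.

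Cornec, M. (2010). Concentration inequalities of the cross-validation estimator for empirical risk minimiser. arXiv:1011.0096.

Dobriban, E. (2022). Consistency of invariance-based randomization tests. *Ann. Statist.* 50.

Fisher, R. A. (1935). *The Design of Experiments*. Oliver and Boyd.

Girardi, F., Oufkir, A., Regula, B., Tomamichel, M., Berta, M. and Lami, L. (2025). Umlaut information. arXiv:2503.18910.

Guo, W., Lee, J. and Toulis, P. (2025). ML-assisted randomization tests for detecting treatment effects in A/B experiments. arXiv:2501.07722.

Hodges, J. L. and Lehmann, E. L. (1956). The efficiency of some nonparametric competitors of the t-test. *Ann. Math. Statist.* 27.

Hoeffding, W. (1965). Asymptotically optimal tests for multinomial distributions. *Ann. Math. Statist.* 36.

Katsevich, E. and Ramdas, A. (2022). On the power of conditional independence testing under model-X. *Electron. J. Stat.* 16.

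Kearns, M. and Ron, D. (1999). Algorithmic stability and sanity-check bounds for leave-one-out cross-validation. *Neural Comput.* 11.

Kim, I., Balakrishnan, S. and Wasserman, L. (2022). Minimax optimality of permutation tests. *Ann. Statist.* 50.

Rosenbaum, P. (2002). Covariance adjustment in randomized experiments and observational studies. *Statist. Sci.* 17.

van Erven, T., Grünwald, P., Mehta, N., Reid, M. and Williamson, R. (2015). Fast rates in statistical and online learning. *J. Mach. Learn. Res.* 16.

Wang, R. and Chan, K. C. G. (2026). Randomization inference with general prediction models. arXiv:2612.20424.

Wu, L. (1994). Large deviations, moderate deviations and LIL for empirical processes. *Ann. Probab.* 22.

Zhao, A. and Ding, P. (2021). Covariate-adjusted Fisher randomization tests for the average treatment effect. *J. Econometrics* 225.

Zheng, F. and Zhang, Y. (2026). Fit CATE once: model-assisted randomization tests without sample splitting. arXiv:2605.09116.

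## Appendix A. Proofs on the Test Power

We write $\mathbb E_D$ for the average over the units in $D$, and $\operatorname{avg}$ for an average over folds or randomizations. The population loss of a fitted function is computed over a new unit, with the fit held fixed.

### A.1 Preliminaries

**Lemma 1.** *(a) For an integer $1\le L\le m$,*
$$
\beta_n\le\binom RL\binom mL^{-1}\mathbb P\{\mathrm{CV}(Z^{(r)})\le\mathrm{CV}(Z)\text{ for all }r\le L\}.
$$
*The prefactor is at most $2/\alpha$ for $L=1$, and at most $(2e/\alpha)^L$ in general.*

*(b) Let the data have any sequence of laws, with $Z^{(r)}$ and $U$ drawn as in Procedure 1. If $T^{(1)}>T$ with probability tending to one, then $\mathrm{pval}>\alpha$ with probability at least $1-\alpha-o(1)$.*

*Proof.* (a) If fewer than $m$ draws have $T^{(r)}\ge T$, then $\mathrm{pval}\le m/(R+1)\le\alpha$. Non-rejection therefore produces at least $\binom mL$ sets of $L$ such draws. Apply Markov's inequality to the number of these sets. The bounds on the prefactor follow from $m\ge\alpha(R+1)/2$, $\binom RL\le(eR/L)^L$ and $\binom mL\ge(m/L)^L$.

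(b) By Markov's inequality, the fraction of draws with $T^{(r)}>T$ tends to one in probability. If this fraction and $U$ both exceed $\alpha$, so does the $p$-value. ∎

**Lemma 2.** *For every data set and assignment, some $f\in\mathcal F$ has full-sample loss at most the CV error.*

*Proof.* Among the CV fits $f_1,\dots,f_k$, let $f$ have the least full-sample loss. Outside $D_j$, the loss of $f$ is at least that of $f_j$. Hence on $D_j$ it is at most that of $f_j$. Average over $j$. ∎

The next lemma is the standard converse to Stein's lemma.

**Lemma 3.** *Let $Q_n\ll\mathbb P$ be laws for the data and the randomizations. Suppose that $n^{-1}\log(dQ_n/d\mathbb P)\to K$ in $Q_n$-probability and $\liminf_n Q_n(\text{no rejection})>0$. Then $\overline E\le K$.*

*Proof.* For every $\eta>0$, $\beta_n\ge e^{-n(K+\eta)}Q_n\{\text{no rejection},\ \log(dQ_n/d\mathbb P)\le n(K+\eta)\}$. ∎

In each use of Lemma 3, the units are independent and their laws range over a fixed finite set. By the law of large numbers, $K$ is then the average Kullback–Leibler divergence per unit. We call it the *cost* of $Q_n$.

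Finally, we recall the inequality of Bousquet (2002). Let $\Psi$ be a countable class of centered functions of one unit, with $|\psi|\le1$ and $\mathbb E\psi^2\le\delta$. Then $W_j=\sup_{\psi}\sum_{i\in D_j}\psi_i$ satisfies
$$\log\mathbb Ee^{\lambda(W_j-\mathbb EW_j)}\le(2\mathbb EW_j+|D_j|\delta)(e^\lambda-\lambda-1),\qquad\lambda\ge0.$$
The folds are independent. Thus, with $W=\sum_jW_j$ and $\nu=2\mathbb EW+n\delta$,
$$
\log\mathbb Ee^{\lambda(W-\mathbb EW)}\le\nu(e^\lambda-\lambda-1),\qquad 
\mathbb P(W\ge\mathbb EW+x)\le\exp\Big\{-\frac{x^2}{2\nu+2x/3}\Big\}.\tag{9}
$$

### A.2 Proofs of Theorem 1 and Proposition 1

*Proof of Theorem 1.* Each $\ell\in\mathcal L$ has the form $d^2-2d\varepsilon$, where $d$ is $f(X,Z)-f^*(X,Z)$ or $f(X,Z')-f^*(X,Z)$. Given $(X,Z,Z')$, the noise has mean zero and variance at most $M^2$. Therefore
$$
\mathbb E\ell=\mathbb Ed^2,\qquad\mathbb E\ell^2\le8M^2\,\mathbb E\ell,\qquad|\ell-\mathbb E\ell|\le8M^2.
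$$
Also $\inf_f\mathbb E\ell_f=a$ and $\inf_f\mathbb E\ell'_f=V$. Put
$$
S_j=\sup_{\ell\in\mathcal L}\frac{|\mathbb E_{D_j}\ell-\mathbb E\ell|}{V+\mathbb E\ell},\qquad S=\operatorname{avg}_jS_j,\qquad s=\frac\Delta{12V}\le\frac1{12}.
$$

**Step 1. Compare the two CV errors when $S\le s$.** For every $\ell$ and $j$, the ratio $(V+\mathbb E_{D_j^c}\ell)/(V+\mathbb E\ell)$ is within $kS/(k-1)\le2s$ of one. The fit $f_j$ minimizes the training loss, so
$$
(1-2s)(V+\mathbb E\ell_{f_j})\le(1+2s)(V+a).
$$
Since $V+a=2V(1-6s)$, it follows that
$$
V+\mathrm{CV}(Z)-\mathbb E_n\varepsilon^2\le\operatorname{avg}_j(1+S_j)(V+\mathbb E\ell_{f_j})\le2V\,\frac{(1+s)(1+2s)(1-6s)}{1-2s}.
$$
On the other hand, Lemma 2 gives $V+\mathrm{CV}(Z')-\mathbb E_n\varepsilon^2\ge2V(1-s)$. We have
$$(1+s)(1+2s)(1-6s)<1-3s<(1-s)(1-2s),$$
and hence $\mathrm{CV}(Z)<\mathrm{CV}(Z')$.

**Step 2. Bound the tail of $S$.** Let $\omega=V/(8M^2)$. The functions $\pm\omega(\ell-\mathbb E\ell)/(V+\mathbb E\ell)$ are bounded by one and have variance at most $\omega/4$. Apply (9) to $W=n\omega S$. By hypothesis, $\mathbb ES=\rho_{n/k}/V\le0.12s$, so $\nu\le0.27n\omega$. With $x=0.88n\omega s$ we have $2\nu+2x/3\le0.59n\omega$. Thus
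$$
\mathbb P(S>s)\le e^{-1.3n\omega s^2}\le\exp\{-n\Delta^2/(900M^2V)\}.
$$
Lemma 1(a) with $L=1$ completes the proof. ∎

*Proof of Proposition 1.* Choose $\delta\ge\theta>0$ with $(\delta-\theta)^2=a$ and $2\delta\theta=\Delta$. Then $\delta^2+\theta^2=\Delta+a\le1$ and $\theta^2\le1/48$. Let $\pi=1/2$, and let $\varepsilon$ be independent of $Z$ with density $\phi^2$, where $\phi(y)=\sqrt{12}\,(1/2-|y|)_+$. Take
$$Y=\theta(2Z-1)+\varepsilon,\qquad\mathcal F=\{\delta(2z-1)\}.$$
This pair has the required $\Delta$ and $a$, and both $Y$ and $\mathcal F$ are bounded by one. The sign condition of GLT holds because the fitted effect $2\delta$ and the true effect $2\theta$ are positive.

Consider the null under which $Y$ has density $\phi(y-\theta)\phi(y+\theta)/A$. Its cost is $-\log A$, and
$$
A=1-\tfrac12\int\{\phi(y-\theta)-\phi(y+\theta)\}^2dy\ge1-2\theta^2\int(\phi')^2=1-24\theta^2.
$$
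Under this null, a valid test fails to reject with probability at least $1-\alpha$. Lemma 3 gives $\overline E\le48\theta^2=12\Delta^2/\delta^2\le24\Delta^2/(\Delta+a)$. ∎

### A.3 Proof of Theorem 2

The proof rests on three lemmas. The first bounds the CV error by the loss of a single predictor, plus a remainder in which disagreement among the fits appears with a negative sign. The second shows that the remainder and the randomizations add nothing to an exponential moment. The third reduces the class to a finite set.

Fix $f\in\mathcal F$, and set
$$
\gamma=\frac t{1-t},\qquad c=\frac{2k-1}{k-1}\in(2,3],\qquad q=\frac{(k-1)^2}{2k-1},\qquad L=\lceil H\rceil.
$$
Since $\kappa/(1-\kappa)=\min\{q,m\}$, condition (3) says that $H\le q$ and $L\le m$.

For $\theta=(f_1,\dots,f_k,g_1,\dots,g_L)\in\mathcal F^{k+L}$, define
$$
\tilde f=\operatorname{avg}_jf_j,\qquad d_j=f_j-\tilde f,\qquad v=\operatorname{avg}_jd_j^2,
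$$
$$
g=\operatorname{avg}_r\bar g_r,\qquad u=tg+(1-t)f,\qquad w=\tilde f-u.
$$
These functions are evaluated at $(X,Z)$. By Assumption 3, $g\in\bar{\mathcal F}$ and $u,\tilde f\in\mathcal F$. Finally, put
$$
\Gamma_j=-2c(Y-\tilde f)d_j+\frac{2wd_j}{k-1}+(2c-1)(d_j^2-v)-Hc^2v,
$$
$$
\Phi_j(\theta)=(Y-u)^2+\Gamma_j-\operatorname{avg}_r\{Y-g_r(X,Z^{(r)})\}^2.
$$

**Lemma 4.** *If $f_1,\dots,f_k$ are the CV fits under the observed assignment, then for any $g_1,\dots,g_L\in\mathcal F$,*
$$\mathrm{CV}(Z)\le\operatorname{avg}_j\mathbb E_{D_j}[(Y-u)^2+\Gamma_j].$$

*Proof.* The function $\tilde f-w/k=(1-1/k)\tilde f+u/k$ belongs to $\mathcal F$. The first-order condition for $f_l$ in the direction of this function reads
$$\mathbb E_{D_l^c}[(Y-f_l)(d_l+w/k)]\ge0.$$
Sum over $l$ and group the terms by fold. This gives $\operatorname{avg}_j\mathbb E_{D_j}B_j\ge0$, where
$$
B_j=\sum_{l\ne j}(Y-f_l)\Big(d_l+\frac wk\Big)=(Y-\tilde f)\Big(\frac{k-1}kw-d_j\Big)+\frac{wd_j}k+d_j^2-kv.
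$$
The second equality uses $\sum_ld_l=0$. Now $2k/(k-1)=2c-2$ and $2k^2/(k-1)=2c-1+qc^2$. Expanding the squares, we obtain
$$
(Y-f_j)^2+\frac{2k}{k-1}B_j=(Y-u)^2+\Gamma_j-w^2-(q-H)c^2v.
$$
The last two terms are nonpositive. Average over $D_j$ and then over $j$. ∎

**Lemma 5.** *For every fixed $\theta\in\mathcal F^{k+L}$,*
$$
\operatorname{avg}_j\mathbb E\exp\Big\{\frac{\gamma\Phi_j(\theta)}{2\sigma^2}\Big\}\le\mathbb E\exp\Big\{-\frac t{2\sigma^2}\big[(g-f^*)^2-(f-f^*)^2\big]\Big\}.
$$

*Proof.* Rescale so that $\sigma=1$, and condition on $(X,Z)$. Subtract $f^*(X,Z)$ from $Y$ and from all predictions, which leaves $\Phi_j$ unchanged. Now $Y=\varepsilon$, and all predictions and their differences are bounded in absolute value by $B=2M$.

Let $j$ be uniform on $\{1,\dots,k\}$ and independent of everything else. Put
$$
\zeta_r=g_r(X,Z^{(r)})-\bar g_r,\qquad\zeta=\operatorname{avg}_r\zeta_r,\qquad\xi=\zeta-cd_j.
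$$
Conditionally, the variables $\varepsilon,d_j,\zeta_1,\dots,\zeta_L$ are independent and centered, and $v$ is a constant. Write $s^2=\mathbb E\xi^2=\mathbb E\zeta^2+c^2v$.

**Step 1. Integrate out the noise.** The terms in $\varepsilon^2$ cancel, leaving
$$
\Phi_j=2\varepsilon(g-u+\xi)+u^2+2\Big(c\tilde f+\frac w{k-1}\Big)d_j+(2c-1)(d_j^2-v)-Hc^2v-\operatorname{avg}_r(\bar g_r+\zeta_r)^2.\tag{10}
$$
The choice of $u$ gives
$$\gamma(g-u)=t(g-f),\qquad\gamma^2(g-u)^2+\gamma(u^2-g^2)=-t(g^2-f^2).$$
By the sub-Gaussian bound and $\operatorname{avg}_r\bar g_r^2\ge g^2$,
$$
\mathbb E_\varepsilon\, e^{\gamma\Phi_j/2}\le e^{-t(g^2-f^2)/2}\,e^{\gamma G/2},\qquad G=G_1+G_2+G_3-(2c-1+Hc^2)v,
$$
where
$$
G_1=[2t(g-f)+\gamma\xi]\,\xi,\qquad 
G_2=\Big[2c\tilde f+\frac{2w}{k-1}+(2c-1)d_j\Big]d_j,\qquad 
G_3=-\operatorname{avg}_r[2\bar g_r+\zeta_r]\,\zeta_r.
$$
It remains to prove that $\mathbb Ee^{\gamma G/2}\le1$.

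**Step 2. Compute the mean of $G$.** We have $\mathbb EG_1=\gamma s^2$, $\mathbb EG_2=(2c-1)v$ and $\mathbb EG_3=-L\,\mathbb E\zeta^2$. Since $L\ge H$,
$$\mathbb EG\le-(H-\gamma)s^2.$$

**Step 3. Bound the fluctuations of $G$.** We have $|\xi|\le4B$. The square brackets in $G_1,G_2,G_3$ are therefore bounded by $4(1+\gamma)B$, $13B$ and $3B$, respectively. It follows that $|G-\mathbb EG|\le64(1+\gamma)B^2$. Using the independence of the terms of $G_3$, and $\sqrt v\le s/2$,
$$
\sqrt{\operatorname{Var}G}\le4(1+\gamma)Bs+13B\sqrt v+3B\sqrt{\mathbb E\zeta^2}\le14(1+\gamma)Bs.
$$
A random variable with $|W-\mathbb EW|\le b$ satisfies $\log\mathbb Ee^W\le\mathbb EW+\frac12e^b\operatorname{Var}W$. Apply this to $W=\gamma G/2$, and put $y=(1+\gamma)^2B^2=4M^2/(1-t)^2$. We obtain
$$
\log\mathbb Ee^{\gamma G/2}\le\frac{\gamma s^2}2\big[\gamma(1+49ye^{32y})-H\big]\le0,
$$
because $H=\gamma e^{81y}$. Taking the expectation over $(X,Z)$ completes the proof. ∎

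**Lemma 6.** *For any $\eta,A>0$, there are a finite set $\mathcal N\subset\mathcal F$ and a map $p\mapsto p^\circ$ from $\mathcal F$ to $\mathcal N$, with $\mathbb E(p-p^\circ)^2\le\eta^2$, such that the following holds. Let $\delta_p(x)=\max_z|p(x,z)-p^\circ(x,z)|$ and*
$$
\Omega=\operatorname{avg}_j\sup_{p\in\mathcal F}\mathbb E_{D_j}[(M+|\varepsilon|)\,\delta_p(X)].
$$
*If $k=o(n)$, then $\mathbb P(\Omega>\eta)\le e^{-An}$ for all large $n$.*

*Proof.* We have $(p-p')^2=2(Y-p)^2+2(Y-p')^2-4\{Y-(p+p')/2\}^2$. By convexity and symmetrization,
$$
\mathbb E\sup_{p,p'\in\mathcal F}|(\mathbb E_N-\mathbb E)(p-p')^2|\le16\mathcal R_N\to0.\tag{11}
$$
This implies that $\mathcal F$ is totally bounded in $L_2$. Otherwise it would contain an infinite sequence with pairwise distances at least some $r>0$. By boundedness, any sample admits two members of the sequence that are arbitrarily close at all $N$ points. The supremum in (11) would then always be at least $r^2$.

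Since $\varepsilon$ is sub-Gaussian, $(M+|\varepsilon|)^2$ has a finite exponential moment. By Chernoff's bound, we can choose $C_A$ with $\mathbb P\{\mathbb E_n(M+|\varepsilon|)^2>C_A\}\le e^{-An}/2$. Put
$$
\tau=\frac{\eta^2\min(\pi,1-\pi)}{8M^2C_A},\qquad\lambda=\frac{A+2}\tau,\qquad\delta=\min\Big\{\tau,\ e^{-\lambda},\ \frac{\eta^2}{4M^2}\Big\}.
$$
Choose the finite net so that $\psi_p(X)=\mathbb E[(p-p^\circ)^2\mid X]/(4M^2)\in[0,1]$ has mean at most $\delta$ for every $p$.

Let $W=\sum_j\sup_p\sum_{i\in D_j}\{\psi_p(X_i)-\mathbb E\psi_p\}$. Conditional Jensen's inequality and (11) give $\mathbb EW=o(n)$, because $n/k\to\infty$. By (9), for all large $n$,
$$
\mathbb P(W>\tau n)\le\exp\{-n(\lambda\tau-\delta e^\lambda-o(1))\}\le e^{-An}/2.
$$
Outside the two exceptional events, $\operatorname{avg}_j\sup_p\mathbb E_{D_j}\psi_p\le2\tau$. Since $\delta_p^2\le4M^2\psi_p/\min(\pi,1-\pi)$, the Cauchy–Schwarz inequality gives $\Omega\le\eta$. ∎

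*Proof of Theorem 2.* Suppose that $\mathrm{CV}(Z^{(r)})\le\mathrm{CV}(Z)$ for all $r\le L$. Let the $f_j$ be the observed fits, and let $g_r$ be the function that Lemma 2 provides under $Z^{(r)}$. Lemma 4 gives
$$\operatorname{avg}_j\mathbb E_{D_j}\Phi_j(\theta)\ge0.$$

Let $\theta^\circ$ be obtained by moving each coordinate of $\theta$ to the net of Lemma 6. By (10), there is a constant $C_H$, depending only on $H$, such that
$$
|\Phi_j(\theta)-\Phi_j(\theta^\circ)|\le C_H(M+|\varepsilon|)\big(\delta_{f_j}+\operatorname{avg}_l\delta_{f_l}+\operatorname{avg}_r\delta_{g_r}\big).
$$
Consequently $\operatorname{avg}_j\mathbb E_{D_j}\Phi_j(\theta^\circ)\ge-3C_H\Omega$.

Let $\lambda=\gamma/(2\sigma^2)$, and let $J_f$ be the infimum over $g$ in (4). For each fixed $\theta'\in\mathcal N^{k+L}$, independence, the arithmetic–geometric mean inequality and Lemma 5 give
$$
\mathbb E\exp\{\lambda n\operatorname{avg}_j\mathbb E_{D_j}\Phi_j(\theta')\}=\prod_j\big(\mathbb Ee^{\lambda\Phi_j(\theta')}\big)^{n/k}\le e^{-nJ_f}.
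$$
Markov's inequality, a union bound and Lemma 1(a) now yield
$$
\beta_n\le(2e/\alpha)^L\Big[e^{-An}+|\mathcal N|^{k+L}e^{-n(J_f-3\lambda C_H\eta)}\Big].
$$
Here $L$ is fixed and $|\mathcal N|^{k+L}=e^{o(n)}$. Take $A>J_f$, let $n\to\infty$, and then let $\eta\to0$. This proves $\underline E\ge J_f$ for every $f\in\mathcal F$. ∎

*Proof of (5) and (6).* Choosing $y=\pi h$ and applying Jensen's inequality gives $J_*\le I$. A second application gives $I(t)\le t\Delta/(2\sigma^2)$.

For the lower bound we may assume $\|h\|_\infty\le2\sigma$. The maximizing $y$ lies between $0$ and $h$. For such $y$, the variable $A=t(Zh-y)^2/(2\sigma^2)$ satisfies
$$e^{-A}\le1-\Big(1-\frac{\|h\|_\infty^2}{4\sigma^2}\Big)A,\qquad\mathbb E[A\mid X]\ge\frac{t\pi(1-\pi)h^2}{2\sigma^2}.$$
Together with $-\log(1-x)\ge x$, this proves (5).

If $\pi\ne1/2$, the first use of Jensen's inequality is strict wherever $h\ne0$. If $\pi=1/2$, substitute $y=h/2+x$. The bracket in the definition of $J_*$ becomes
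$$
e^{-th^2/8\sigma^2}\,e^{-tx^2/2\sigma^2}\cosh\{thx/(2\sigma^2)\}.
$$
Since $\cosh r\le e^{r^2/2}$, the point $x=0$ is a maximizer when $th^2\le4\sigma^2$. Otherwise it is a strict local minimizer. This proves (6). ∎

### A.4 Proofs of Theorem 3, Corollary 1 and Proposition 2

Let $Q^t$ be the law of $X$ with density proportional to $\exp\{-t\pi(1-\pi)h^2/(2\sigma^2)\}$ with respect to $\mathbb P_X$. Then
$$
\mathrm{KL}(Q^t\|\mathbb P_X)+\frac{t\pi(1-\pi)}{2\sigma^2}\,\mathbb E_{Q^t}h^2=I(t).\tag{12}
$$
In each construction below, $Y$ is its stated mean plus independent $N(0,\sigma^2)$ noise.

*Proof of Theorem 3.* (a) Draw $X\sim Q^1$ and give $Y$ the mean $\bar f^*(X)$. This is a null distribution, and its cost is $I(1)$ by (12). Apply Lemma 3.

(b) Let $t=m/(m+1)$ and draw $X\sim Q^t$. Keep all assignments i.i.d. Bernoulli$(\pi)$. Give $Y$ the mean $f^*(X,0)+\bar Zh(X)$, where $\bar Z$ is the unit's average of $Z,Z^{(1)},\dots,Z^{(m)}$. Since $\mathbb E(\bar Z-Z)^2=t\pi(1-\pi)$, the cost is $I(t)$.

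The statistics $T,T^{(1)},\dots,T^{(m)}$ are now exchangeable. Hence the numerator of the $p$-value, computed from the first $m$ draws, is uniform on $[0,m+1]$. Further draws can only increase it. The test therefore fails to reject with probability at least $1-\alpha(R+1)/(m+1)>0$. Apply Lemma 3.

(c) We mislead cross-validation by giving the folds different effect sizes.

**Step 1. Construct the law.** Take $g\in\bar{\mathcal F}$ and a law $Q$ for $(X,Z)$ such that $\mathbb E_Q[f^*-g\mid X]=0$. We require the density of $Q$ with respect to $\mathbb P_{X,Z}$ to be positive and bounded. Then $\Lambda=\mathbb E_Q(f^*-g)^2>0$.

Under $Q_n$, draw $(X,Z)\sim Q$ and give $Y$ the mean $g+s_j(f^*-g)$ on fold $j$. The randomizations keep their original law. The cost is
$$
K=\mathrm{KL}(Q\|\mathbb P_{X,Z})+\frac\Lambda{2\sigma^2}\operatorname{avg}_j(1-s_j)^2.\tag{13}
$$
Let $s_{-j}$ be the average of the $s_l$ with $l\ne j$. We will choose the $s_j$ so that every $s_{-j}$ lies in $[0,1]$.

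**Step 2. Find the limits of the CV errors.** For any event $F$, $Q_n(F)\le(nK+\log2)/\log\{1/\mathbb P(F)\}$. Lemma 6 thus gives $\limsup_nQ_n(\Omega>\eta)\le K/A$, where $\varepsilon$ still denotes $Y-f^*$.

On $\{\Omega\le\eta\}$, replacing $p$ by $p^\circ$ changes the empirical loss on a fold by at most $4k\eta$, under either $Z$ or $Z^{(1)}$. It changes the population loss by $O(\eta)$, since the density of $Q$ is bounded. The law of large numbers applies on the finite net, and $\eta$ and $A$ are arbitrary. Hence the loss on each fold converges in $Q_n$-probability, uniformly over $\mathcal F$.

Outside fold $j$, the regression function of $Y$ on $(X,Z)$ is $g+s_{-j}(f^*-g)$, and that on $(X,Z^{(1)})$ is $g$. Both belong to $\mathcal F$, so the fits converge to them in $L_2$. Therefore, in $Q_n$-probability,
$$
\mathrm{CV}(Z)-\mathrm{CV}(Z^{(1)})\to\Lambda\operatorname{avg}_j[(s_j-s_{-j})^2-s_j^2]=\Lambda\Big[\frac{\operatorname{avg}_j(s_j-\bar s)^2}q-\bar s^2\Big],
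$$
where $\bar s=\operatorname{avg}_js_j$. If this limit is positive, Lemmas 1(b) and 3 give $\overline E\le K$.

**Step 3. Choose the effect sizes.** For $k\ge3$, take $\bar s=1/(1+q)\le5/9$. Set $s_1=\bar s+x$, $s_2=\bar s-x$, and $s_j=\bar s$ otherwise, with $2x^2/k$ slightly above $q\bar s^2$. The limit in Step 2 is then positive. At the boundary value of $x$,
$$|s_{-j}-\bar s|\le\bar s\sqrt{k/(4k-2)}<0.55\,\bar s,$$
so every $s_{-j}$ lies in $(0,1)$ for nearby $x$. As $x$ decreases to the boundary,
$$
\operatorname{avg}_j(1-s_j)^2\to(1-\bar s)^2+q\bar s^2=\frac q{1+q}=\tau_k.
$$
For $k=2$, take $s_1=1$ and let $s_2$ increase to $2-\sqrt3$. The limit in Step 2 is again positive, and $\operatorname{avg}_j(1-s_j)^2\to\tau_2$.

**Step 4. Choose $g$ and $Q$.** Take $g=\bar f^*$ and $Q=Q^{\tau_k}\otimes\mathrm{Bernoulli}(\pi)$. By (12) and (13), $K\to I(\tau_k)$.

For the saturated class, take instead $g(x)=f^*(x,0)+y(x)$, where $y(x)$ attains the maximum in $J_*(\tau_k)$. It lies between $0$ and $h(x)$, so $g\in\bar{\mathcal F}$. Let $Q$ have density proportional to $\exp\{-\tau_k(f^*-g)^2/(2\sigma^2)\}$. The first-order condition for $y(x)$ is exactly $\mathbb E_Q[f^*-g\mid X=x]=0$. Now (13) gives $K\to J_*(\tau_k)$. ∎

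*Proof of Remark 1.* Use Step 1 with $g=\bar f^*$, $Q=Q^{1/4}\otimes\mathrm{Bernoulli}(\pi)$, and all $s_j=s<1/2$. With probability tending to one, every observed and randomized fit is $\bar f^*$, so $\mathrm{pval}=U$. Apply Lemma 3 and let $s\uparrow1/2$. ∎

*Proof of Corollary 1.* (a) If $k,R\to\infty$, then (3) eventually holds for each $t<1$. Theorem 2 and (6) give $\underline E\ge I(1)$, and Theorem 3(a) gives the reverse bound for every valid test. If $k$ or $R$ does not diverge, it is constant along a subsequence. By Theorem 3(b) or (c), the exponent along that subsequence is less than $I(1)$.

(b) The upper bound follows from Theorem 3 and (5). For the lower bound, put $x=324M^2/\{(1-\kappa)^2\sigma^2\}$ and $t=\kappa e^{-x}$. Then (3) holds. Since $\|h\|_\infty\le2M$, Theorem 2 and (5) give
$$\underline E\ge\Big(1-\frac{M^2}{\sigma^2}\Big)e^{-x}\frac{\kappa\Delta}{2\sigma^2}\ge\Big(1-x-\frac{M^2}{\sigma^2}\Big)\frac{\kappa\Delta}{2\sigma^2}.$$

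(c) Combine Theorem 2, Theorem 3(c) and the continuity of $J_*$. ∎

*Proof of Proposition 2.* Keep the law of $(X,Z)$. On fold $j$, give $Y$ the mean $f^*-(Z-\pi)(\mathbb Eh-x_j)$, where $x_1=-x_2=x>0$ and the other $x_j$ vanish. The cost is $\pi(1-\pi)\{(\mathbb Eh)^2+2x^2/k\}/(2\sigma^2)$.

The RES statistic is a continuous function of the proportions and mean residuals in the cells defined by fold and arm. It is unchanged when a constant is added to all residuals. By Lemma 6, cell averages of functions in $\bar{\mathcal F}$ converge uniformly. After subtracting the common constant $\int(\bar f^*-\hat g)\,d\mathbb P_X$, the mean residual in cell $(j,z)$ therefore tends to $(z-\pi)x_j$ under $Z$, and to zero under $Z^{(1)}$. Thus
$$
T^{(1)}\to0,\qquad T\to\pi(1-\pi)\Big\{1-\frac{k^2}{(k-1)^2}\Big\}\frac{2x^2}k<0.
$$
Apply Lemmas 1(b) and 3, and let $x\to0$. This proves the first claim.

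The function $y\mapsto e^{-y^2/8\sigma^2}$ is strictly concave on $[-2\sigma,2\sigma]$. Under the additional conditions, Jensen's inequality gives $I(1)>(\mathbb Eh)^2/(8\sigma^2)$. Choose $t<1$ such that $I(t)$ also exceeds this number. For all sufficiently large fixed $k$ and $R$, Theorem 2 and (6) show that Procedure 1 has $\underline E\ge I(t)$. This proves the second claim. ∎
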